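\documentclass{article}
\usepackage{a4wide}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\inlaw}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}

\title{A short proof of the limit theorem for rank-based change-point
detection in multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank statistics offer a robust way of deciding whether a multivariate series
contains a change. The $p$-values of the test of Lung-Yut-Fong, L\'evy-Leduc
and Capp\'e rest on the convergence of its statistic, under the null
hypothesis, to the supremum of a sum of squared Brownian bridges. Our first
contribution is a short, self-contained proof of this theorem under the
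original assumptions. Giving the observations independent arrival times turns
the statistic into the supremum of a sum of independent terms, which are then
replaced one at a time by Brownian bridges. The only estimate that calls for
any computation is a third-order Taylor bound: no Hoeffding decomposition,
tightness argument or invariance principle is needed. Our second contribution
is to read off the chi-square limits of the associated homogeneity tests from
the same representation. The proofs also apply to discrete or censored data.
\end{abstract}

\section{Introduction}

Multivariate recordings often have to be examined for a change although little
is known about their distribution. Two versions of the question are usually
distinguished: \emph{homogeneity testing}, in which the groups to be compared
are given, and \emph{change-point detection}, in which their boundary is
unknown. Ranks are well suited to both \citep{puri,pettitt}. The tests of
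\cite{llc} combine the Wilcoxon statistics of the coordinates through an
estimate of their covariance matrix. The main limit theorem of that
paper\footnote{Theorem~4; we use the numbering of the preprint
arXiv:1107.1971.} identifies the null distribution of the change-point
statistic, and so allows $p$-values to be computed from the series of
\cite{kiefer}.

Two obstacles stand in the way of this result: ranks are dependent, and the
statistic is a maximum over a growing number of locations. \cite{llc} address
the first by the Hoeffding decomposition, and the second by finite-dimensional
convergence and a moment criterion for tightness. The simplest alternatives
known to us are of two kinds. One may split the statistic into a linear part
and a degenerate part, bound the latter uniformly by a maximal inequality, and
apply Donsker's theorem to the former. This is the method of \cite{csorgo},
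extended by \cite{dehling} to dependent data and by \cite{wegner} to
vector-valued kernels. One may instead condition on the pooled sample and
appeal to the invariance principle for sampling without replacement of
\cite{rosen}; see \citet[Theorem~24.1]{billingsley} and
\citet[Section~5.1]{han}. Either route is brief once its invariance principle
is granted, but the control of the maximum then lies in the quoted theorem,
whose usual proof again combines finite-dimensional convergence, a maximal
inequality and a compactness argument.

The first contribution of this work is a proof of about one page that needs
none of these. A maximum is unaffected by a change of time, so the observations
may be placed at independent uniform instants. Given the data, the statistic is
then \emph{exactly} the supremum of the squared norm of a sum of independent
processes. When each of them is exchanged for a Brownian bridge with the same
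covariance, the sum is \emph{exactly} the limiting process. The cost of the
exchange is bounded by Taylor's formula. The second contribution is to deduce
the null distributions of the homogeneity tests from the same representation.

The devices that we combine are not new. Independent uniform labels go back to
the comparison of sampling schemes by \cite{hajek}, and the resulting weighted
empirical process is studied by \cite{kallenberg} and
\citet[Chapter~3]{shorack}. Term-by-term replacement is due to
\cite{lindeberg}, and \cite{chatterjee} applied it to smoothed maxima,
including that of a random walk. The closest work is that of \cite{bj} on
permuted sums, from whose Proposition~3.1, which extends a result of
\cite{barbour}, we take the idea of replacing the supremum of a step function
by a smoothed $L^p$ norm. Their proof handles the dependence by Stein's method
and yields a Gaussian process depending on the sample size, for which tightness
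is then established. Exchanging whole indicator processes for whole bridges
removes both of these stages. We have not found this argument in the
literature.

Section~\ref{sec:cp} states the main theorem and explains the principle of its
proof, and Section~\ref{sec:homo} turns to homogeneity testing. Complete proofs
are given in Appendices~\ref{app:cp} and~\ref{app:homo}.

\section{Change-point detection}
\label{sec:cp}

\subsection{The test statistic and its null distribution}

Let $\mathbf X_i=(X_{i,1},\dots,X_{i,K})^\top$, $1\le i\le n$, be the
observations and $\hat F_{n,k}$ the empirical distribution function of their
$k$th coordinate. We write $|\cdot|$ for the Euclidean norm and keep primes on
functions for derivatives. \cite{llc} define a vector $\mathbf V_n(m)$ and a
matrix $\hat\Sigma_n$ by
\begin{align*}
V_{n,k}(m)&=\frac1{n^{3/2}}\sum_{i=1}^m\sum_{j=m+1}^n
 \{\ind(X_{i,k}\le X_{j,k})-\ind(X_{j,k}\le X_{i,k})\}\;,\\
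\hat\Sigma_{n,kl}&=\frac4n\sum_{i=1}^n
 \{\hat F_{n,k}(X_{i,k})-1/2\}\{\hat F_{n,l}(X_{i,l})-1/2\}\;,
\end{align*}
and declare a change for large values of
\begin{equation}\label{eq:W}
W_n=\max_{1\le m\le n-1}\mathbf V_n(m)^\top\hat\Sigma_n^{-1}\mathbf V_n(m)\;.
\end{equation}
The value given to a statistic when the matrix to be inverted is singular is
immaterial, and we take it to be zero.

It is convenient to work with the centred rank vectors
$\mathbf a_i\in[-1,1]^K$, whose coordinates are
\begin{equation}\label{eq:a}
a_{i,k}=\frac1n\sum_{j=1}^n\{\ind(X_{j,k}\le X_{i,k})-\ind(X_{i,k}\le X_{j,k})\}
=\hat F_{n,k}(X_{i,k})+\hat F_{n,k}(X_{i,k}^-)-1\;,
\end{equation}
and with their covariance matrix
$C_n=n^{-1}\sum_i\mathbf a_i\mathbf a_i^\top$. The summand in \eqref{eq:a} is
antisymmetric in $(i,j)$, so that
\begin{equation}\label{eq:V}
\sum_{i=1}^n\mathbf a_i=0\;,\qquad
\mathbf V_n(m)=-\frac1{\sqrt n}\sum_{i=1}^m\mathbf a_i\;.
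\end{equation}

The following result, proved in Appendix~\ref{app:cp}, is Theorem~4 of
\cite{llc}.

\begin{theorem}\label{th:cp}
Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d.\ in $\mathbb R^K$, with
continuous marginal distribution functions $F_1,\dots,F_K$. Suppose that the
matrix $\Sigma$ with entries
$\Sigma_{kl}=4\cov(F_k(X_{1,k}),F_l(X_{1,l}))$ is invertible. Then, as
$n\to\infty$,
\[
W_n\inlaw W=\sup_{0<t<1}|\mathbf B(t)|^2\;,
\]
where the $K$ coordinates of $\mathbf B$ are independent Brownian bridges.
\end{theorem}

\subsection{Principle of the proof}

Standardise the rank vectors into vectors $\mathbf b_i$ with
$\sum_i\mathbf b_i=0$ and $\sum_i\mathbf b_i\mathbf b_i^\top=\Id_K$. For
independent uniform times $\tau_i$ and independent scalar Brownian bridges
$\beta_i$, the proof compares
\[
\sum_{i=1}^n\mathbf b_i\{\ind(\tau_i\le t)-t\}
\qquad\text{with}\qquad
\sum_{i=1}^n\mathbf b_i\,\beta_i(t)\;.
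\]
The first process runs through the partial sums of the $\mathbf b_i$ taken in
random order. The second has the law of $\mathbf B$, whatever the value of $n$.
Their terms have the same means and covariances and are of size $n^{-1/2}$.
Measuring the paths by an $L^p$ norm in place of the supremum costs
$O(p^{-1}\log n)$, and exchanging the terms then costs $O(p^2n^{-1/2})$. Both
errors vanish when $p$ is a small power of $n$, and the oscillations of the
process never have to be examined.

Apart from elementary calculus, we use the strong law of large numbers, the
Glivenko--Cantelli theorem, Slutsky's lemma and L\'evy's continuity theorem for
real random variables. Of the Brownian bridge we need its covariance, the
continuity of its paths and the fact that $\kappa=\PE\sup_t|\beta_1(t)|^3$ is
finite, which follows from the reflection principle. The central limit theorem
itself is not called upon.

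\subsection{Discrete or censored data}
\label{sec:ext}

Continuity of the marginals serves only to identify the common limit of $C_n$
and $\hat\Sigma_n$. Suppose, as in Section~2.1.2 of \cite{llc}, that one
observes i.i.d.\ arrays of bounds $\underline X_{i,k}\le\overline X_{i,k}$,
with arbitrary marginal distribution functions $\underline F_k$ and
$\overline F_k$; the bounds coincide for an uncensored value. Replace each
$\ind(X_{i,k}\le X_{j,k})$ by $\ind(\overline X_{i,k}\le\underline X_{j,k})$ in
the sums defining $\mathbf V_n$ and $\mathbf a_i$. Then \eqref{eq:V} still
holds, and the argument leading to \eqref{eq:cov} below shows that $C_n$ tends
almost surely to $\PE[\xi\xi^\top]$, where
$\xi_k=\overline F_k(\underline X_{1,k})+\underline F_k(\overline X_{1,k}^{\,-})-1$.
If this matrix is invertible, both proofs apply unchanged to the statistics in
which $C_n$ is used in place of $\hat\Sigma_n$.

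\section{Testing for homogeneity}
\label{sec:homo}

Now let the boundaries $0=n_0<n_1<\dots<n_L=n$ of $L\ge2$ groups be given, and
put $m_\ell=n_\ell-n_{\ell-1}$. In terms of the vectors \eqref{eq:a}, the
multivariate Kruskal--Wallis statistic of \cite{llc} reads, in the absence of
ties,
\[
T_n=\sum_{\ell=1}^L\frac1{m_\ell}\,
\mathbf A_\ell^\top\hat\Sigma_n^{-1}\mathbf A_\ell\;,\qquad
\mathbf A_\ell=\sum_{i=n_{\ell-1}+1}^{n_\ell}\mathbf a_i\;.
\]
For $L=2$ it is their two-sample statistic, because
$\mathbf A_2=-\mathbf A_1$. The next result, proved in Appendix~\ref{app:homo},
thus contains their Theorems~1 and~2 (in the latter, invertibility of $\Sigma$
is implicit).

\begin{theorem}\label{th:homo}
Under the assumptions of Theorem~\ref{th:cp}, if $m_\ell/n\to t_\ell\in(0,1)$
for $\ell=1,\dots,L$, then $T_n\inlaw\chi^2((L-1)K)$ as $n\to\infty$.
\end{theorem}

No maximum is involved here, so the ordinary central limit theorem suffices
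once the arrival times have been introduced. Chi-square limits of this type are
classical \citep{puri}, and the comparison of binomial with fixed sample sizes
used in the proof is that of \cite{hajek}.

\section{Conclusion}

We have obtained the null distribution of the multivariate rank change-point
statistic from two exact identities in law and one Taylor expansion. Since the
argument is conditional on the data, it also shows that the permutation
distribution of the statistic converges almost surely to the same limit.

We have not revisited the local power analysis of \cite{llc}. The method also
relies on the order of the observations being uniformly random under the null
hypothesis. For serially dependent data this fails, and the approach of
\cite{dehling} remains the natural one.

\appendix

\section{Appendix: Proof of Theorem~\ref{th:cp}}
\label{app:cp}

\paragraph{Standardisation.}
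Regard the observations as the first $n$ terms of an infinite i.i.d.\ sequence.
By the Glivenko--Cantelli theorem, $a_{i,k}$ and $2\hat F_{n,k}(X_{i,k})-1$
both differ from $2F_k(X_{i,k})-1$ by $o(1)$, almost surely and uniformly in
$i\le n$. These variables are bounded and the last one is centred, so the
strong law gives
\begin{equation}\label{eq:cov}
C_n\to\Sigma\quad\text{and}\quad\hat\Sigma_n\to\Sigma\qquad\text{almost surely.}
\end{equation}
The ratio of the quadratic forms $\hat\Sigma_n^{-1}$ and $C_n^{-1}$ therefore
tends to 1 uniformly, and by Slutsky's lemma we may replace $\hat\Sigma_n$ by
$C_n$ in \eqref{eq:W}. Put $\mathbf b_i=(nC_n)^{-1/2}\mathbf a_i$, or
$\mathbf b_i=0$ if $C_n$ is singular. By \eqref{eq:V} the statistic is now
$\max_{m<n}|\mathbf b_1+\dots+\mathbf b_m|^2$ and, almost surely for large $n$,
\begin{equation}\label{eq:b}
\sum_{i=1}^n\mathbf b_i=0\;,\qquad
\sum_{i=1}^n\mathbf b_i\mathbf b_i^\top=\Id_K\;,\qquad
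\max_i|\mathbf b_i|=O(n^{-1/2})\;.
\end{equation}

\paragraph{Arrival times.}
Let $\tau_1,\dots,\tau_n$ be independent, uniform on $[0,1]$ and independent of
the data, and define $\pi$ by $\tau_{\pi(1)}<\dots<\tau_{\pi(n)}$. Reordering
the observations by $\pi$ preserves their joint law, leaves $C_n$ unchanged and
reorders the $\mathbf b_i$. Hence the statistic has the law of
\[
W_n^*=\max_{1\le m<n}|\mathbf P_m|^2\;,\qquad
\mathbf P_m=\mathbf b_{\pi(1)}+\dots+\mathbf b_{\pi(m)}\;.
\]
From now on we condition on a data sequence satisfying \eqref{eq:b}, so that
the $\mathbf b_i$ are constants. As they sum to zero, the process
\[
\mathbf Z_n(t)=\sum_{i=1}^n\mathbf b_i\{\ind(\tau_i\le t)-t\}\;,\qquad 0\le t\le1\;,
\]
equals $\mathbf P_m$ on $[\tau_{\pi(m)},\tau_{\pi(m+1)})$ for $1\le m<n$, and
vanishes elsewhere.

\paragraph{From the maximum to an integral.}
Let $p=\lceil n^{1/6}\rceil$. For a bounded measurable
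$z:[0,1]\to\mathbb R^K$, put $\|z\|=\sup_t|z(t)|$ and
\[
M(z)=\int_0^1\bigl(1+|z(t)|^2\bigr)^p\,\rmd t\;,\qquad
\Phi_n(z)=\frac1p\log M(z)\;.
\]
With probability at least $1-\binom n2\,2n^{-3}\ge1-1/n$, no two of the
$\tau_i$ are within $n^{-3}$ of each other. On that event
$n^{-3}(1+W_n^*)^p\le M(\mathbf Z_n)\le(1+W_n^*)^p$, whence
\begin{equation}\label{eq:left}
|\Phi_n(\mathbf Z_n)-\log(1+W_n^*)|\le\frac{3\log n}{p}\longrightarrow0\;.
\end{equation}
Moreover, the $L^p$ norm of a continuous function on $[0,1]$ tends to its
supremum norm, so
\begin{equation}\label{eq:right}
\Phi_n(\mathbf B)\longrightarrow\log(1+W)\qquad\text{almost surely.}
\end{equation}
It remains to compare the characteristic functions of $\Phi_n(\mathbf Z_n)$ and
$\Phi_n(\mathbf B)$. Fix $u\in\mathbb R$ and write
$\Psi=\exp(\rmi u\Phi_n)=M^\alpha$, with $\alpha=\rmi u/p$.

\paragraph{A Taylor bound.}
Fix bounded measurable paths $z$ and $h$. For each $t$, the quadratic
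$q(s)=1+|z(t)+sh(t)|^2$ satisfies $|q^{(j)}|\le(2\|h\|)^jq$ for all $j\ge0$.
The $j$th derivative of $q^p$ is a sum of $p^j$ products, each at most
$(2\|h\|)^jq^p$ in absolute value. Integrating over $t$, we see that the
polynomial $\mu(s)=M(z+sh)\ge1$ satisfies $|\mu^{(j)}|\le(2p\|h\|)^j\mu$. The
function $\psi(s)=\Psi(z+sh)=\mu(s)^\alpha$ has modulus one, and therefore
\begin{equation}\label{eq:third}
|\psi'''|=\frac{|u|}{p}\left|\frac{\mu'''}{\mu}
+3(\alpha-1)\frac{\mu'\mu''}{\mu^2}
+(\alpha-1)(\alpha-2)\frac{(\mu')^3}{\mu^3}\right|\le c_u\,p^2\|h\|^3\;,
\end{equation}
where $c_u$ depends only on $u$.

Now let $h$ be random, with $\PE\|h\|^3<\infty$. The Taylor polynomial
$\psi(0)+\psi'(0)+\psi''(0)/2$ is a linear combination of $1$, $\mu'(0)$,
$\mu'(0)^2$ and $\mu''(0)$, with coefficients that do not involve $h$. Here
$\mu'(0)$ is the integral of a linear form in $h(t)$ and $\mu''(0)$ that of a
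quadratic form in $h(t)$, both with bounded coefficients. By Fubini's theorem,
the expectation of the Taylor polynomial depends on $h$ only through its mean
and covariance functions. If $\tilde h$ shares these with $h$, then
\eqref{eq:third} gives
\begin{equation}\label{eq:swap}
|\PE\Psi(z+h)-\PE\Psi(z+\tilde h)|\le
c_u\,p^2\bigl(\PE\|h\|^3+\PE\|\tilde h\|^3\bigr)\;.
\end{equation}
By conditioning, this also holds for a random $z$ independent of
$(h,\tilde h)$.

\paragraph{Replacement.}
Let $\beta_1,\dots,\beta_n$ be independent scalar Brownian bridges, independent
of the $\tau_i$. The processes $h_i(t)=\mathbf b_i\{\ind(\tau_i\le t)-t\}$ and
$\tilde h_i(t)=\mathbf b_i\beta_i(t)$ are centred and have the same covariance
function $(s\wedge t-st)\,\mathbf b_i\mathbf b_i^\top$. Also
$\|h_i\|\le|\mathbf b_i|$ and $\PE\|\tilde h_i\|^3=\kappa|\mathbf b_i|^3$. By
\eqref{eq:b}, the continuous Gaussian process $\sum_i\tilde h_i$ has covariance
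$(s\wedge t-st)\Id_K$, and hence the law of $\mathbf B$. Applying
\eqref{eq:swap} with $z=\sum_{j<i}\tilde h_j+\sum_{j>i}h_j$ and summing over
$i$, we obtain
\[
|\PE\Psi(\mathbf Z_n)-\PE\Psi(\mathbf B)|\le
c_u(1+\kappa)\,p^2\sum_{i=1}^n|\mathbf b_i|^3=O(n^{-1/6})\;.
\]
With \eqref{eq:left} and \eqref{eq:right}, this shows that the conditional
characteristic function of $\log(1+W_n^*)$ converges almost surely to that of
$\log(1+W)$. Dominated convergence removes the conditioning, and L\'evy's
continuity theorem gives $W_n^*\inlaw W$. \hfill$\square$

\section{Appendix: Proof of Theorem~\ref{th:homo}}
\label{app:homo}

As in the first two paragraphs of Appendix~\ref{app:cp}, we may replace
$\hat\Sigma_n$ by $C_n$, reorder the observations by $\pi$ and condition on the
data. The statistic becomes
\[
T_n^*=\sum_{\ell=1}^L\frac n{m_\ell}\,
|\mathbf P_{n_\ell}-\mathbf P_{n_{\ell-1}}|^2\;,\qquad\mathbf P_0=\mathbf P_n=0\;.
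\]
By \eqref{eq:b}, $\PE|\mathbf b_{\pi(i)}|^2=K/n$ and
$\PE[\mathbf b_{\pi(i)}^\top\mathbf b_{\pi(j)}]=-K/\{n(n-1)\}<0$ for $i\ne j$,
so that $\PE|\mathbf P_r-\mathbf P_m|^2\le K|r-m|/n$. We have
$\mathbf Z_n(m/n)=\mathbf P_N$, where $N=\#\{i:\tau_i\le m/n\}$ is binomial
with mean $m$. Being a function of the sorted times, $N$ is independent of
$\pi$. Hence
\[
\PE|\mathbf Z_n(m/n)-\mathbf P_m|^2\le\frac Kn\,\PE|N-m|\le\frac K{2\sqrt n}\;.
\]
It is thus enough to find the limiting law of $|\mathbf Y_n|^2$, where
$\mathbf Y_n\in\mathbb R^{LK}$ has blocks
\[
(n/m_\ell)^{1/2}\{\mathbf Z_n(n_\ell/n)-\mathbf Z_n(n_{\ell-1}/n)\}\;,\qquad
\ell=1,\dots,L\;.
\]
This vector is a sum of $n$ independent centred terms, each bounded by
$O(n^{-1/2})$. By \eqref{eq:b} its covariance matrix is
$(\Id_L-v_nv_n^\top)\otimes\Id_K$, where $v_n$ is the unit vector with
coordinates $(m_\ell/n)^{1/2}$. This matrix converges to an orthogonal
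projection of rank $(L-1)K$. By the Lindeberg--Feller theorem, $\mathbf Y_n$
converges in law to a standard Gaussian vector on the range of that projection.
Hence $T_n^*\inlaw\chi^2((L-1)K)$ given the data, and dominated convergence
completes the proof. \hfill$\square$

\end{document}
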